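# The Exact Value of Pro-Active Querying in LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pro-active evaluation of a large language model (LLM) chooses which benchmark question to ask next. Sequential evaluation must label or skip questions in a fixed order. We determine what this freedom is worth when confidence intervals must cover on every bank and be narrow under a logistic factor model. If the questions' standard deviations differ by at most a factor $R$, a fixed order multiplies the required number of queries, in the worst case, by exactly
$$\Lambda(R)=\frac{R+1}{2(R-1)}\log R .$$
The standard practice of spending the budget evenly can cost $(R+1)^2/(4R)$. We also give exact constants for banks released in batches and for factor models of given rank. At rank $k$ the worst factor is $k+1$, and after shuffling it is $1$. The lower bounds hold for all adaptive procedures with valid coverage, and an explicit algorithm attains them.

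## 1 Introduction

**Motivation** Wu, Nair and Candès (2026a) estimate benchmark accuracy by combining a factor model with Pro-Active Inference (PAI). PAI picks its next question from the whole bank. Its predecessor, sequential active inference (Zrnic and Candès, 2024), follows "nature's order". In their ablation PAI wins at small budgets and loses at large ones. That experiment compares two algorithms, and it leaves open what the access itself is worth. How many more queries does the *best* fixed-order procedure need than the *best* pro-active one? The question matters whenever test environments, expert panels or parts of a suite become available one after another.

**Problem description** A bank has fixed unknown outcomes $z\in\{0,1\}^N$ and accuracy $\theta=N^{-1}\sum_j z_j$. Historical data supply question factors $v_j\in\mathbb R^k$ and a set $\mathcal U$ of plausible model factors. Under the working model $P_u$, the $z_j$ are independent with means $p_j(u)=\sigma(u^\top v_j)$, where $\sigma$ is the logistic function. Define the *scores*
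$$s_j(u)=\sqrt{p_j(u)(1-p_j(u))},\qquad \bar s(u)=\frac1N\sum_j s_j(u).$$
With the true probabilities and sampling weights proportional to $s_j$, PAI has variance about $\bar s^2/n$ after $n$ rounds.

Let $\zeta=\Phi^{-1}(1-\alpha/2)$. A procedure returning an interval $I$ is

- *honest* if $\liminf_n\min_z P(\theta\in I\mid z)\ge1-\alpha$;
- *oracle-narrow* if $\sqrt n\,|I|\le2\zeta\bar s(u)+o_{P_u}(1)$ for every $u\in\mathcal U$.

The **price** of a class of instances is the infimum of the $c$ for which some procedure is honest, is oracle-narrow and makes at most $cn$ queries on every instance in the class.

An instance has *range* $R>1$ if every $s_j(u)$ lies in a known interval $[a,b]$ with $b=Ra$. It has *spread* $W>1$ if every $\bar s(u)$ lies in a known interval $[T,WT]$. Range compares questions, while spread compares the oracle widths of candidate LLMs.

**Our contributions**

(a) When $n/N\to0$, pro-active access has price $1$, and so does a shuffled order.

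(b) A fixed order has price exactly $\Lambda(R)$ at range $R$. For a bank released in $K$ batches the price is exactly
$$\Lambda_K(R)=\frac{R+1}{R-1}\,K\tanh\frac{\log R}{2K},$$
which increases from $\Lambda_1=1$ to $\Lambda$.

(c) At rank $k$ and spread $W$, a fixed order known in advance has price exactly
$$\Psi_k(W)=1+k\tanh\frac{\log W}{2k}.$$

Learning $u$ costs only $o(n)$ queries in any order. The whole price comes from having to spend the budget before knowing how uncertain the rest of the bank is.

## 2 Related Work

**Active statistical inference** Zrnic and Candès (2024) assume an i.i.d. stream and by default spread the budget evenly along it. Schmutz et al. (2026) derive variance-optimal sampling probabilities for testing on streams. The closest theoretical comparison is Theorem 3 of Wu et al. (2026b). It gives the variance ratio between without-replacement PAI and batch active inference, for a frozen predictor with known residuals. The gain there comes from an imbalance in the residuals' signs. Both sampling rules are normalized using the whole bank, so pacing plays no part. We instead optimize over all procedures on both sides, with $u$ unknown.

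**Pools and streams** Sabato and Hess (2016) study the emulation of pool algorithms on i.i.d. streams. Nguyen et al. (2018) show that streaming stratified sampling with $r$ strata and limited memory loses a factor of order $r$ against the offline optimum, which generalizes the allocation of Neyman (1934). This is the nearest precedent for our factor $k+1$. We obtain exact constants, use rank in place of the number of strata, and allow every honest interval. Zhao (2023) applies competitive analysis to learning the variances of groups that all remain available.

**Online algorithms** Logarithmic overheads are familiar in online importance sampling (Cohen et al., 2016). Spending just enough to preserve a guarantee is the threat-based principle of El-Yaniv et al. (2001). Our pilot uses the leverage rule of Cesa-Bianchi et al. (2009). To our knowledge, the harmonic rule below and the three exact prices are new.

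**Efficiency bounds** Our statistical lower bound follows the Hájek–Le Cam method (van der Vaart, 1998). Armstrong (2022) gives related bounds for adaptive designs. Li and Simchi-Levi (2026) bound locally unbiased estimators in terms of average propensities. We need an analogue for arbitrary intervals on a finite bank, and we prove it directly.

## 3 Method

### 3.1 Instances and Access Models

An instance is a sequence, indexed by $n\to\infty$, of lists $v_1,\dots,v_N$ with $N\ge n$. The rank $k$, the compact set $\mathcal U$ and a bound $B$ on all $\|u\|$ and $\|v_j\|$ do not depend on $n$. The lists are otherwise arbitrary. Procedures may randomize and adapt. They know $n$, $N$, $\mathcal U$ and the constants defining the class. We distinguish four kinds of access.

- **Pro-active.** All factors are known, and any question can be queried at any time.
- **Ordered.** All factors are known, but questions must be queried or skipped in the order $1,\dots,N$.
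- **Blind.** As for ordered access, except that $v_j$ is disclosed only when question $j$ arrives.
- **$K$-batch.** The bank arrives in $K$ consecutive batches, whose sizes and factors are disclosed on arrival. Querying is pro-active within the current batch, and earlier batches are closed.

### 3.2 Pacing Rules: Spending a Budget in Order

Split the bank into consecutive blocks $\mathcal B_1,\dots,\mathcal B_K$. Suppose block $i$ holds a fraction $m_i$ of the questions and has average score $t_i$. Put
$$y_i=m_it_i,\qquad S_i=\sum_{l\le i}y_l,\qquad h_i=1-\sum_{l\le i}m_l .$$
Suppose we query $j\in\mathcal B_i$ with probability $(n/N)s_j/\lambda_i$. The expected number of queries is then $n\sum_i y_i/\lambda_i$, and the variance is at most $n^{-1}\sum_i y_i\lambda_i$. We call $\sum_i y_i/\lambda_i$ the *spend*. The oracle takes every $\lambda_i=S_K$, but $S_K$ is unknown until the end.

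We set a cumulative variance allowance $C_i$, equal to $S_i$ times a forecast of $S_K$, and take $\lambda_i=(C_i-C_{i-1})/y_i$. If $y_i=0$ we take $\lambda_i=1$. We use two forecasts:
$$\text{harmonic rule: }\ C_i=S_i(S_i+\mu h_i),\quad \mu=\frac{2ab}{a+b};\qquad\quad \text{floor rule: }\ C_i=S_i\max(S_i,T).$$
The harmonic rule forecasts every future score by the harmonic mean of the extremes, whatever it has seen so far.

**Lemma 3.1.**

*(a) If all $t_i\in[a,b]$, the harmonic rule has $0<t_i/\lambda_i\le(R+1)/2$ and $\sum_i y_i\lambda_i=S_K^2$. Its spend is at most $\Lambda_K(R)\le\Lambda(R)$.*

*(b) If $K\le k+1$ and $S_K\le WT$, the floor rule has $\sum_i y_i\lambda_i=S_K\max(S_K,T)$. Its spend is at most $\Psi_k(W)$.*

All proofs are in Appendix A.

### 3.3 Learning the Model Factor in Order

Start from $A_0=\mathrm{Id}$. If $v_j^\top A_{j-1}^{-1}v_j>n^{-1/2}$, put $j$ in the *pilot* $\mathcal P$ and set $A_j=A_{j-1}+v_jv_j^\top$. Otherwise set $A_j=A_{j-1}$. Pilot questions are always queried.

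**Lemma 3.2.** *We have $|\mathcal P|=O(\sqrt n\log n)$. In each case below, block $i$ has a fit $\hat u_{[i]}\in\mathcal U$ that uses only pilot labels and is available before any decision on the block's non-pilot questions. For every $u\in\mathcal U$, these fits satisfy*
$$\frac1N\sum_i\sum_{j\in\mathcal B_i}\big(v_j^\top(\hat u_{[i]}-u)\big)^2=o_{P_u}(1).\tag{1}$$

*(a) Batch access, with the batches as blocks. This includes pro-active access (one block) and blind access ($N$ blocks).*

*(b) Ordered access, with at most $k+1$ blocks determined by the factors.*

*(c) Ordered access after a uniform shuffle, with one block and with $\mathcal P$ replaced by the first $\lceil\sqrt n\rceil$ questions.*

Part (b) is where rank enters. However the factors are arranged, the predictions need to be revised only $k$ times.

### 3.4 A Paced Estimator

Fix $\tau\in(0,1)$, a case of Lemma 3.2, and a pacing rule whose spend Lemma 3.1 bounds by $\Gamma$.

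**Algorithm 1 (Paced querying).**

1. At block $i$, compute $\hat p_j=p_j(\hat u_{[i]})$ and $\hat s_j=s_j(\hat u_{[i]})$ for $j\in\mathcal B_i$. Under the floor rule, scale the block's scores down just enough to keep $S_i\le WT$.
2. Compute $\lambda_i$ from these scores.
3. Set $\pi_j=1$ on $\mathcal P$ and $\pi_j=\min\{1,\frac nN(\tau+\hat s_j/\lambda_i)\}$ elsewhere. Draw independent $\xi_j\sim\mathrm{Bern}(\pi_j)$ and query $j$ when $\xi_j=1$.
4. If a query would take the count above $(\Gamma+3\tau)n$, stop and return $[0,1]$.
5. After the last block, write $r_j=z_j-\hat p_j$ and return $\hat\theta\pm(\zeta\hat V^{1/2}+n^{-2/3})$, where
$$\hat\theta=\frac1N\sum_j\Big(\hat p_j+\frac{\xi_jr_j}{\pi_j}\Big),\qquad \hat V=\frac1{N^2}\sum_j\frac{\xi_jr_j^2(1-\pi_j)}{\pi_j^2}.$$

**Theorem 3.3.** *Algorithm 1 makes at most $(\Gamma+3\tau)n$ queries and is oracle-narrow. Its coverage is at least $1-\alpha-O(n^{-1/6})$, uniformly over $z\in\{0,1\}^N$.*

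### 3.5 A Lower Bound for Every Honest Interval

Fix $u$, a number $\epsilon>0$, and a partition into a fixed number $K$ of blocks. Let $y_i=N^{-1}\sum_{j\in\mathcal B_i}s_j$. Define a law $Q$ for the bank by drawing $\gamma\sim\mathcal N(0,\epsilon^{-1}\mathrm{Id}_K)$ and adding $\gamma_i/(s_j\sqrt n)$ to the logit of each $j\in\mathcal B_i$.

**Theorem 3.4.** *Suppose $n/N\to0$. Take any honest, oracle-narrow procedure making at most $cn$ queries. Let $nX_i$ be the number of distinct questions it queries in $\mathcal B_i$. Then*
$$\sum_{i=1}^K\frac{y_i^2}{\mathbb E_QX_i+\epsilon}\le\bar s(u)^2+o(1).$$

## 4 Results

**Theorem 4.1 (Shuffling suffices).** *Every instance with $n/N\to0$ has price $1$ under pro-active access. It also has price $1$ under ordered access after a uniform shuffle.*

So the oracle width is the best attainable, and the prices below measure the value of being pro-active.

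**Theorem 4.2 (Price by range).** *Consider the instances of range $R$.*

*(a) Under both ordered and blind access, the price is $\Lambda(R)$. Under blind access this already holds at rank one.*

*(b) Under $K$-batch access, the price is $\Lambda_K(R)$.*

*(c) Under ordered access at rank $k$, the price lies between $\big(1-\frac{(R-1)^2}{12k^2}\big)\Lambda(R)$ and $\Lambda_{k+1}(R)$.*

*(d) Call a procedure evenly paced if, for every $t\in[0,1]$, it makes at most $tcn+o(n)$ queries among the first $tN$ questions. For such procedures the price is at least $(R+1)^2/(4R)$.*

The default rule of Zrnic and Candès (2024, Section 6) is evenly paced. Harmonic pacing therefore reduces a worst-case factor of at least $R/4$ to about $\frac12\log R$. The table evaluates the formulas.

| Success probabilities | $R$ | Two batches | Fixed order | Even pacing (at least) |
|---|---|---|---|---|
| $[0.01,\,0.99]$ | 5.03 | 1.15 | 1.21 | 1.80 |
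| $[0.001,\,0.999]$ | 15.8 | 1.36 | 1.57 | 4.47 |
| $[0.0001,\,0.9999]$ | 50.0 | 1.57 | 2.04 | 13.0 |

**Theorem 4.3 (Price by rank).** *Under ordered access, the instances of rank $k$ and spread $W$ have price $\Psi_k(W)$. The supremum over $W$ is $k+1$, and the supremum over $k$ is $1+\frac12\log W$.*

For example, suppose the candidate LLMs' oracle widths differ by at most a factor of two. Then 35% more queries suffice, at every rank and in every order.

**A guaranteed crossover** The upper bounds do not need $n/N\to0$. Give the blind version of Algorithm 1 a total budget $n_b=fN$, where $f<2\Lambda(R)/(R+1)$. Appendix A.3 shows that
$$n_b\hat V\le(\Lambda(R)+3\tau-f)\,\bar s^2+o_{P_u}(1).\tag{2}$$
For oracle PAI with replacement, the corresponding quantity is $\bar s^2$. With probabilities in $[0.01,0.99]$ and small $\tau$, Algorithm 1 is thus asymptotically narrower in *every* order at budgets from 21% to 40% of the bank. This agrees qualitatively with the reversal observed by Wu et al. (2026a).

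## 5 Discussion and Conclusion

Under the factor model, the first-order benefit of pro-activity is advance knowledge of the bank's total uncertainty. An evaluator who can shuffle gets that knowledge at negligible cost. One who cannot should pace by a forecast, and Theorems 4.2 and 4.3 give the exact worst-case loss.

Our analysis has limits. It holds $k$ and $B$ fixed, and we report no experiments. At rank 64 with a few hundred queries, the cost of learning $u$ is not negligible, and pro-activity may help further. Coverage is model-free, but width is measured under the working model. It is also measured in probability, whereas expected length is a different criterion (Pratt, 1961). The lower bounds use small sampling fractions. Finally, when rank and range are both fixed, Theorem 4.2(c) only brackets the price, to within $O_R(k^{-2})$.

## A Proofs

### A.1 Proof of Lemma 3.1

In both parts, $\sum_i y_i\lambda_i$ telescopes to $C_K$.

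**(a)** Consider one block, with fraction $m$ and average score $t$. Write $S,h$ for the state before it and $S'=S+mt$, $h'=h-m$ for the state after it. Then
$$\lambda=S+S'+\mu h'-\mu S/t=S+S'+\mu h-\mu S'/t.\tag{3}$$
The first form is positive because $\mu<2a\le 2t$.

Let $L=S+ah$ and $U=S+bh$ be the smallest and largest totals still possible, and define $L',U'$ likewise. Then $a\le L\le L'\le U'\le U$. With $M=S+ht=S'+h't$, we have
$$tL=aM+(t-a)S,\qquad tU=bM-(b-t)S,\qquad t\lambda=t(S+S')+\mu(M-S-S').$$
The first two identities also hold with $L',U',S'$ in place of $L,U,S$. Multiplying out and using $(a+b)\mu=2ab$ gives
$$(a+b)Mt\lambda-t^2(UL'+U'L)=2SS'(t-a)(b-t)\ge0.$$
Hence
$$\frac t\lambda\le\frac{(a+b)M}{UL'+U'L}\le\frac{a+b}{2a}=\frac{R+1}2,$$
where the second inequality uses $M\le U'\le U$ and $L,L'\ge a$.

Next, $UL'-U'L=Um(t-a)+Lm(b-t)=m(b-a)M$. Put $\Delta=\log(U/L)-\log(U'/L')\ge0$. The block's spend satisfies
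$$\frac{mt}\lambda\le\frac{b+a}{b-a}\cdot\frac{UL'-U'L}{UL'+U'L}=\frac{R+1}{R-1}\tanh\frac\Delta2,\qquad\text{with equality if }t\in\{a,b\}.\tag{4}$$
The ratio $U/L$ starts at $R$ and ends at $1$, so $\sum_i\Delta_i=\log R$. Concavity of $\tanh$ on $[0,\infty)$ bounds the total spend by $\Lambda_K(R)$. Since $\tanh x\le x$, we have $\Lambda_K(R)\le\Lambda(R)$.

**(b)** Discard blocks with $y_i=0$, and let $C(S)=S\max(S,T)$. A block moving from $S$ to $S'$ spends $(S'-S)^2/(C(S')-C(S))$. This equals $(S'-S)/T$ if $S'\le T$, and $\tanh(\frac12\log(S'/S))$ if $S\ge T$.

If the first block ends at or above $T$, it spends exactly $1$. Otherwise, split at $T$ the block that crosses $T$, if there is one. By Cauchy–Schwarz this does not lower the spend, and the pieces below $T$ spend at most $1$ in total.

In either case at most $k$ pieces remain, and their values of $\log(S'/S)$ sum to at most $\log W$. By concavity they spend at most $k\tanh(\log W/(2k))$. ∎

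### A.2 Proof of Lemma 3.2

Each pilot question multiplies $\det A_j$ by more than $1+n^{-1/2}$. Thus
$$(1+n^{-1/2})^{|\mathcal P|}\le\det A_N\le(1+B^2|\mathcal P|)^k,$$
which gives $|\mathcal P|=O(\sqrt n\log n)$.

Let $\hat u_l$ maximize over $\mathcal U$ the likelihood of the pilot labels with index at most $l$, with ties broken by a fixed rule. Put
$$e=\hat u_l-u,\qquad g_l=\sum_{j\in\mathcal P,\,j\le l}(z_j-p_j)v_j,\qquad \kappa=\min_{|x|\le B^2}\sigma'(x).$$
Taylor's theorem for the log-likelihood gives $0\le g_l^\top e-\frac\kappa2e^\top(A_l-\mathrm{Id})e$. Since $\|e\|\le2B$, it follows that
$$\|A_l^{1/2}e\|\le2B+\tfrac2\kappa\|A_l^{-1/2}g_l\|.$$

The pilot does not depend on the labels. So each coordinate of $A_l^{-1/2}g_l$ is a combination of independent centered Bernoulli variables, with squared coefficients summing to at most $1$. By Hoeffding's inequality, its absolute value exceeds $\sqrt{\log n}$ with probability at most $2n^{-2}$. There are at most $|\mathcal P|+1$ distinct fits. Hence, with probability tending to one,
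$$\|A_l^{1/2}(\hat u_l-u)\|\le\log n\quad\text{for all }l.\tag{5}$$
A non-pilot $j\le l$ has $v_j^\top A_l^{-1}v_j\le n^{-1/2}$. On the event (5), therefore,
$$|v_j^\top(\hat u_l-u)|\le n^{-1/4}\log n\quad\text{for all non-pilot }j\le l.\tag{6}$$
Pilot questions contribute at most $4B^4|\mathcal P|/N$ to any average like (1).

**(a)** Query the batch's pilot questions first, and use $\hat u_l$ with $l$ the batch's last index. Then (6) gives (1).

**(b)** Let $F_j$ be the matrix with rows $v_1^\top/\sqrt N,\dots,v_j^\top/\sqrt N$. Write $\varsigma_d$ for the $d$-th largest singular value, taken to be zero beyond the rank, and let $\eta=1/\log n$. Define the *level* of $j$ as the largest $d\in\{1,\dots,k\}$ with $\varsigma_d(F_j)\ge\eta^d$, or $0$ if there is none. The level is nondecreasing in $j$, so its level sets form at most $k+1$ consecutive blocks.

For a block $\{f,\dots,l\}$ of level $d$, use the fit $\hat u_f$ and put $e=\hat u_f-u$. On the event (5), for large $n$,
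$$\|F_fe\|=O(n^{-1/4}\log n)\le\eta^{k+1}.$$
Let $\Pi$ project onto the top $d$ right singular vectors of $F_l$. Then
$$\|F_f(\mathrm{Id}-\Pi)\|\le\|F_l(\mathrm{Id}-\Pi)\|\le\eta^{d+1}.$$
If $d\ge1$, Weyl's inequality gives $\varsigma_d(F_f\Pi)\ge\eta^d-\eta^{d+1}\ge\eta^d/2$. Hence
$$\tfrac12\eta^d\|\Pi e\|\le\|F_f\Pi e\|\le\eta^{k+1}+2B\eta^{d+1}.$$
So $\|\Pi e\|=O(\eta)$, and this is trivial when $d=0$. Therefore
$$\|F_le\|\le B\|\Pi e\|+2B\eta^{d+1}=O(\eta).$$
The block contributes at most $\|F_le\|^2$ to (1), and there are at most $k+1$ blocks.

**(c)** Conditionally on the order, the proof of (5) applies to this pilot. Let $e$ be the error of its final fit. Then the pilot average of $(v_j^\top e)^2$ is $o_P(1)$. The pilot is a simple random sample, so its average of $v_jv_j^\top$ differs from the bank's by $o_P(1)$. Since $\|e\|\le2B$, (1) follows. ∎

### A.3 Proof of Theorem 3.3 and Equation (2)

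**Budget** Fix $z$, and also the order if it is shuffled. The pilot labels are then fixed, so every $\hat p_j$ and $\pi_j$ is deterministic. By Lemma 3.1, for large $n$,
$$\sum_j\pi_j\le|\mathcal P|+(\Gamma+\tau)n\le(\Gamma+2\tau)n.$$
By Chebyshev's inequality, Step 4 stops the run with probability $O(1/n)$. We may therefore analyze the run without that step.

**Coverage** The error $\hat\theta-\theta=N^{-1}\sum_jr_j(\xi_j/\pi_j-1)$ is a sum of independent centered terms, each bounded by $1/(\tau n)$. Its variance is
$$V=\frac1{N^2}\sum_jr_j^2\Big(\frac1{\pi_j}-1\Big)\le\frac1{\tau n}.$$
Each summand of $\hat V$ lies in $[0,(\tau n)^{-2}]$. Thus $\mathbb E\hat V=V$ and $\operatorname{Var}\hat V\le V/(\tau n)^2$.

If $V\le n^{-3/2}$, Chebyshev's inequality gives $P(|\hat\theta-\theta|>n^{-2/3})\le n^{-1/6}$.

Otherwise, the Berry–Esseen error for $(\hat\theta-\theta)/\sqrt V$ is $O(1/(\tau n\sqrt V))=O(n^{-1/4})$. Also $P(|\hat V/V-1|>n^{-1/6})=O(n^{-1/6})$. Both cases give the stated coverage, with constants independent of $z$.

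**Width** Work under $P_u$. The bounds above give $n\hat V=nV+o_P(1)$. Write $nV=N^{-1}\sum_jw_jr_j^2$, where $w_j=\frac nN(1/\pi_j-1)$ lies in $[0,1/\tau]$ and vanishes on $\mathcal P$.

Given the pilot labels, the non-pilot $r_j^2$ are independent and bounded, with means $s_j^2+(p_j-\hat p_j)^2$. Both $p_j$ and $s_j$ are Lipschitz functions of the logit. So (1) gives
$$\frac1N\sum_j\big(|\hat p_j-p_j|+|\hat s_j-s_j|\big)=o_P(1).$$
The scaling in Step 1 preserves this. It removes only the excess of the estimated average score over $WT\ge\bar s$, which is $o_P(1)$.

For $j\in\mathcal B_i$ we have $w_j\hat s_j^2\le\lambda_i\hat s_j$. Therefore
$$n\hat V=\frac1N\sum_jw_j\hat s_j^2+o_P(1)\le\sum_iy_i\lambda_i+o_P(1)=\bar s^2+o_P(1).$$
The last step uses Lemma 3.1, $S_K=\bar s+o_P(1)$ and, for the floor rule, $\bar s\ge T$. This proves the theorem.

**Crossover** Take $n=n_b/(\Lambda(R)+3\tau)$ and singleton blocks. Since $\hat s_j/\lambda_j\le(R+1)/2$, the condition on $f$ ensures that no probability is truncated at $1$. Hence $w_j\hat s_j^2\le\lambda_j\hat s_j-\frac nN\hat s_j^2$. Averaging over $j$ and using $N^{-1}\sum_js_j^2\ge\bar s^2$ gives (2). ∎

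### A.4 Proof of Theorem 3.4

We may assume no query is repeated. Let $P^\gamma$ be the law of the bank given $\gamma$, so that $P^0=P_u$. The *transcript* consists of the procedure's random seed and the answers it observes. Define
$$Z_i=\frac1{\sqrt n}\sum_{j\in\mathcal B_i\text{ queried}}\frac{z_j-p_j}{s_j}.$$
Orthogonality of martingale increments gives $\mathbb E_{P^0}\|Z\|^2\le c$.

A logit shift of $x$ changes the log-likelihood of $z_j$ by $x(z_j-p_j)-\frac12x^2s_j^2+O(|x|^3)$. The scores are bounded away from zero, and there are at most $cn$ queries. So, uniformly over transcripts,
$$\log\frac{dP^\gamma}{dP^0}=\sum_i\Big(\gamma_iZ_i-\tfrac12\gamma_i^2X_i\Big)+O\big(\|\gamma\|^3/\sqrt n\big).\tag{7}$$

**Step 1: the interval locates $y^\top\gamma$.** A logit shift of $x$ has Kullback–Leibler divergence at most $x^2/8$. By the chain rule and convexity, $\mathrm{KL}(Q\|P^0)$ is bounded on transcripts. Every transcript event $E$ satisfies
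$$Q(E)\le\frac{\mathrm{KL}(Q\|P^0)+\log2}{\log(1/P^0(E))}.$$
So transcript events that are negligible under $P^0$ are negligible under $Q$. Fix $\delta>0$. With $Q$-probability tending to one, $\|Z\|\le\log n$ and $\sqrt n|I|/2\le\zeta\bar s+\delta$.

Let $\bar p=N^{-1}\sum_jp_j$. Under $P^\gamma$, the variable $\sqrt n(\theta-\bar p)$ has mean $y^\top\gamma+O(\|\gamma\|^2/\sqrt n)$ and variance at most $n/(4N)\to0$. Coverage holds on every bank, so it holds under $Q$. With $Y=\sqrt n(\operatorname{mid}I-\bar p)$ and $\rho=\zeta\bar s+2\delta$, we obtain
$$Q(|y^\top\gamma-Y|\le\rho)\ge1-\alpha-o(1).\tag{8}$$

**Step 2: the posterior is too diffuse.** Let $\phi$ be the prior density of $\gamma$. Completing the square gives
$$\phi(\gamma)\exp\Big\{\sum_i\big(\gamma_iZ_i-\tfrac12\gamma_i^2X_i\big)\Big\}=H\,\varphi(\gamma).$$
Here $H$ depends only on the transcript, and $\varphi$ is the density of independent normals with means $Z_i/(X_i+\epsilon)$ and variances $1/(X_i+\epsilon)$.

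Let $\mathcal G=\{\|\gamma\|\le n^{1/12}\}$. By (7), the joint density of $\gamma$ and the transcript, relative to Lebesgue measure times $P^0$, equals $(1+o(1))H\varphi$ uniformly on $\mathcal G$. On $E_0=\{\|Z\|\le\log n\}$, the density $\varphi$ gives $\mathcal G$ mass $1-o(1)$, again uniformly. So on $E_0$ the transcript density satisfies $dQ/dP^0\ge(1-o(1))H$.

Under $\varphi$, the variable $y^\top\gamma$ is normal with variance $1/J(X)$, where
$$J(x)=\Big(\sum_i\frac{y_i^2}{x_i+\epsilon}\Big)^{-1}=\min_{q:\ y^\top q=1}\ \sum_i(x_i+\epsilon)q_i^2 .$$
It falls in any given interval of half-length $\rho$ with probability at most $G(X)=2\Phi(\rho\sqrt{J(X)})-1$. Since $Q(\mathcal G\cap E_0)\to1$, the left side of (8) is at most
$$(1+o(1))\,\mathbb E_{P^0}[\mathbf 1_{E_0}H\,G(X)]+o(1)\le\mathbb E_QG(X)+o(1).$$

**Step 3: averaging.** The function $J$ is a minimum of affine functions, so it is concave. The map $x\mapsto\Phi(\rho\sqrt x)$ is concave and increasing, so $G$ is concave. Jensen's inequality gives $G(\mathbb E_QX)\ge1-\alpha-o(1)$. Equivalently, $1/J(\mathbb E_QX)\le\rho^2/\zeta^2+o(1)$. Since $\delta$ was arbitrary, the theorem follows. ∎

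### A.5 Proofs of Theorems 4.1–4.3

**Upper bounds** Apply Theorem 3.3 and let $\tau\downarrow0$.

- For Theorem 4.1, use the harmonic rule with one block. Every instance has finite range, and $\Lambda_1=1$.
- For Theorem 4.2(a), (b) and (c), use the harmonic rule with singletons, batches and the blocks of Lemma 3.2(b), respectively.
- For Theorem 4.3, use the floor rule with the blocks of Lemma 3.2(b).

**Lower bound in Theorem 4.1** Theorem 3.4 with $K=1$ gives $c+\epsilon\ge1$ for every $\epsilon>0$. A shuffled procedure is a special case of a pro-active one.

**Reduction to a finite game** For the remaining bounds take $N=n^2$. We use finitely many *scenarios*, each an instance together with a model factor. A scenario has $K$ consecutive blocks with prescribed fractions, up to rounding, and a constant success probability on each block.

Suppose an honest, oracle-narrow procedure makes at most $cn$ queries. Pass to a subsequence along which $x_i=\lim\mathbb E_QX_i+\epsilon$ exists for every block of every scenario. By Theorem 3.4, each scenario satisfies
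$$\sum_ix_i\le c+K\epsilon,\qquad\sum_i\frac{y_i^2}{x_i}\le\Big(\sum_iy_i\Big)^2.\tag{9}$$

The numbers $x_i$ cannot anticipate later blocks. Suppose two scenarios agree through block $i$ in their boundaries, their success probabilities and the factors disclosed. Then the outcomes in those blocks have the same law under both mixtures $Q$. So the two scenarios have the same $x_1,\dots,x_i$.

For any positive $\lambda_i$, put $D_i=\sum_{l\le i}(y_l^2/x_l-y_l\lambda_l)$. The AM–GM inequality gives $x_i-y_i/\lambda_i\ge-\lambda_i^{-2}(D_i-D_{i-1})$. Summing by parts,
$$\sum_ix_i-\sum_i\frac{y_i}{\lambda_i}\ \ge\ -\frac{D_K}{\lambda_K^2}+\sum_{i<K}D_i\big(\lambda_{i+1}^{-2}-\lambda_i^{-2}\big).\tag{10}$$

**Lower bounds in Theorem 4.2(a)–(c)** Let $b=1/2$ and $a=1/(2R)$. The logit $0$ has score $b$. Let $\beta$ be a logit with score $a$. Take one scenario for each word $(t_1,\dots,t_K)\in\{a,b\}^K$, with positive fractions $m_i$ that depend only on $t_1,\dots,t_i$. Let $\lambda_i$ be given by the harmonic rule.

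The two forms of (3) give
$$\lambda_{i+1}-\lambda_i=m_i(t_i-\mu)+m_{i+1}(t_{i+1}-\mu)+\mu S_i\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big).$$
We claim this has the sign of $t_{i+1}-\mu$. That is immediate when $t_i=t_{i+1}$. Otherwise put $\nu=(b-a)/(b+a)$. The first term has magnitude $\nu y_i\le\nu S_i$, and the third has magnitude $2\nu S_i$. The second and third terms both have the claimed sign, which proves the claim.

Now build a word one letter at a time. Choose $t_1$ arbitrarily. Once $t_1,\dots,t_i$ are chosen, $D_i$ is determined. Take $t_{i+1}=a$ if $D_i>0$, and $t_{i+1}=b$ otherwise. By the claim, every term of the last sum in (10) is nonnegative. Also $D_K\le0$, by (9) and Lemma 3.1(a). The equality case of (4) then gives, for this word,
$$c+K\epsilon\ge\frac{R+1}{R-1}\sum_i\tanh\frac{\Delta_i}2.\tag{11}$$
It remains to realize the scenarios under each kind of access.

*Batch access.* Use rank one, $\mathcal U=\{1\}$ and $v_j\in\{0,\beta\}$, with the blocks as batches. As $m_i$ increases from $0$ to $h_{i-1}$, the value of $\log(U/L)$ after block $i$ decreases continuously and strictly to $0$. We can therefore choose the fractions recursively so that every $\Delta_i=(\log R)/K$, and the last block exhausts the bank. Letting $\epsilon\downarrow0$ in (11) gives $c\ge\Lambda_K(R)$, which proves (b).

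*Ordered access.* Use $K$ equal blocks and rank $K$. Let $v_j$ be the $i$-th basis vector on block $i$, and let $\mathcal U=\{0,\beta\}^K$. All scenarios then share the same factors. We have
$$\Delta_i\le\frac{U-U'}{U'}+\frac{L'-L}{L}\le\frac{R-1}K .$$
Using $\tanh x\ge x(1-x^2/3)$ in (11) and letting $\epsilon\downarrow0$ gives
$$c\ge\Big(1-\frac{(R-1)^2}{12K^2}\Big)\Lambda(R).$$
This proves (c). Letting $K\to\infty$ proves (a) for ordered access.

*Blind access.* Use equal blocks with the rank-one factors of the batch construction. The same bound holds for every $K$, which completes (a).

**Theorem 4.2(d)** Let $t=1/(R+1)<1/2$. Give score $b$ to the first fraction $t$ of the bank and score $a$ to the rest. Then $y_1=y_2$, so (9) reads $1/x_1+1/x_2\le4$.

Put $c'=c+\epsilon/t$. Even pacing gives $x_1\le tc'$, and the budget gives $x_1+x_2\le c'$. Since $1/x+1/(c'-x)$ is decreasing for $0<x\le c'/2$,
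$$4\ge\frac1{x_1}+\frac1{x_2}\ge\frac1{c't(1-t)}.$$
Letting $\epsilon\downarrow0$ gives $c\ge(R+1)^2/(4R)$.

**Lower bound in Theorem 4.3** Put $r=W^{1/k}$. Take $k+1$ blocks indexed $0,\dots,k$, such that blocks $0,\dots,i$ together form a fraction $r^{i-k}$ of the bank. Let $v_j=0$ on block $0$, and let $v_j$ be the $i$-th basis vector on block $i\ge1$.

Fix a logit $\beta$ with small score $\delta>0$. Let $\mathcal U=\{u^{(0)},\dots,u^{(k)}\}$, where the first $l$ coordinates of $u^{(l)}$ are $0$ and the others are $\beta$. With $S_l=r^{l-k}/2$,
$$\bar s(u^{(l)})\to S_l+\delta(1-r^{l-k}).$$
These limits lie in $(1/(2W),1/2]$, so the instance has spread $W$ for large $n$.

Let $x_i$ and $y_i=S_i-S_{i-1}$ be those of scenario $u^{(k)}$, with $S_{-1}=0$. Scenario $u^{(l)}$ agrees with it through block $l$. Since $S_l\ge1/(2W)$, (9) gives, for every $l$,
$$\sum_{i\le l}\frac{y_i^2}{x_i}\le(S_l+\delta)^2\le\chi S_l^2,\qquad\chi=(1+2W\delta)^2.$$

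Apply (10) to the numbers $\chi x_i$, with $\lambda_i=S_i+S_{i-1}$. Since $\sum_{i\le l}y_i\lambda_i=S_l^2$, every $D_l\le0$. The $\lambda_i$ increase, so the right side of (10) is nonnegative. Therefore
$$\chi\big(c+(k+1)\epsilon\big)\ge\sum_{i=0}^k\frac{S_i-S_{i-1}}{S_i+S_{i-1}}=1+k\,\frac{r-1}{r+1}=\Psi_k(W).$$
Letting $\epsilon\downarrow0$ and then $\delta\downarrow0$ gives $c\ge\Psi_k(W)$. The two suprema follow from the formula for $\Psi_k$. ∎
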